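# The linearized Slater condition need not be generic when part of the right-hand side is fixed

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a linear conic constraint, moving the right-hand side along one interior direction of the cone already makes Slater's condition generic. We determine how far this extends to nonlinear constraints $B-G(x)\in\mathcal K$ over arbitrary proper cones, where Slater's condition is required of the linearization at every feasible point (Robinson's condition). Suppose there are $n\ge3$ variables and $B$ ranges over an affine space of codimension $q$ having a direction interior to the cone. We construct cones for which the condition fails on an open set of such $B$, with $G$ of class $C^{2n-3}$ if $q=2$, of class $C^\infty$ if $q=3$, and quadratic if $q\ge4$. The examples are optimal. For every proper cone, the condition holds for almost all such $B$ if $G$ is $C^n$ and $q\le1$, if $G$ is $C^{2n-2}$ and $q=2$, or if $G$ is real analytic and $q=3$. We also find the largest possible Hausdorff dimension of the exceptional set.

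**Keywords:** Conic programs; Robinson's condition; generic properties; Sard's theorem

**Mathematics Subject Classification:** 90C31, 90C30, 58K05, 28A78

## 1 Introduction

We study conic problems of the form

$$\max\ c^Tx\qquad\text{s.t.}\qquad X:=B-G(x)\in\mathcal K,\tag{$P_B$}$$

where $G:\mathbb R^n\to\mathbb R^m$ and $\mathcal K\subset\mathbb R^m$ is a proper cone, that is, a closed, convex, pointed cone with nonempty interior. The map $G$ is of class $C^k$ with $k\in\{2,3,\dots,\infty,\omega\}$, where $C^\omega$ means real analytic.

*Robinson's condition* [16] holds at a feasible point $x$ if the linearized constraint has a Slater point:
$$B-G(x)-DG(x)h\in\operatorname{int}\mathcal K\quad\text{for some }h\in\mathbb R^n.$$
For affine $G$ this is Slater's condition itself. By separation, it fails at $x$ exactly when some $Y$ satisfies

$$0\ne Y\in\mathcal K^*,\qquad\langle Y,X\rangle=0,\qquad DG(x)^TY=0.\tag{1.1}$$

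Let $B$ range over an affine space $\mathcal A=B_0+\mathcal V$ of codimension $q$. In suitable coordinates, $q$ entries of $B$ are fixed and the others are perturbed. The *exceptional set* is

$$\Sigma:=\{B\in\mathcal A\mid\text{Robinson's condition fails at some feasible point of }(P_B)\},$$

and the condition is *generic* if $\Sigma$ has measure zero in $\mathcal A$.

Dür, Jargalsaikhan and Still [6, 7] proved genericity for linear $G$, every proper cone and $q=0$. In their setting the value of $q$ is irrelevant as long as $\mathcal V$ contains some $E\in\operatorname{int}\mathcal K$. Indeed, if $(P_B)$ is feasible, then $(P_{B+tE})$ has a Slater point for all $t>0$.

For nonlinear $G$, genericity is usually derived from Sard's theorem. Spingarn and Rockafellar [17] treat smooth inequalities, and Drusvyatskiy, Ioffe and Lewis [5] treat semialgebraic data. Bolte, Hochart and Pauwels [4] stress the importance of finding the smallest families of perturbations that suffice. They show that one positive direction is enough for definable inequalities. One-parameter results also hold for maxima of sufficiently smooth functions over a finite set or a compact manifold [1, 2]. In integral geometry, the analogous condition is known for almost all translates of sets that are all convex or all sufficiently smooth, see [11, Section 2.1].

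As observed in [6], transversality arguments do not reach arbitrary cones, whose boundaries need not consist of smooth pieces. The argument of [6] does reach them, but uses the linearity of $G$. This article determines how much nonlinearity the theorem can tolerate when the cone remains arbitrary. The answer depends on the number of fixed entries and not on the number of perturbed ones. For $n\ge3$, under Assumption 1.1 below, it is as follows.

| fixed entries | generic for every proper cone if $G$ is | can fail on an open subset of $\mathcal A$ if $G$ is |
|---|---|---|
| $q\le1$ | $C^n$ | $C^{n-1}$ |
| $q=2$ | $C^{2n-2}$ | $C^{2n-3}$ |
| $q=3$ | real analytic | $C^\infty$ |
| $q\ge4$ | affine | quadratic |

The main contribution is the two middle rows, together with the exact worst-case Hausdorff dimension of $\Sigma$. The case $q=0$ is included because the proof for $q\ge1$ needs it.

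Several ingredients are classical. The negative entries in the first and last rows are versions of Whitney's counterexample to Sard's theorem [19]. Like Grinberg [10], we obtain intervals of critical values as sums of Cantor sets. Related dimension thresholds are known for distance functions [8, 9], and our statements for $n\le2$ are close to the Sard theorem for d.c. functions in the plane [15]. The positive results use Morse's decomposition [14], in a parametric form like that of Moreira [13], and Minty's parametrization [12]. The borderline case follows an idea of Bates [3].

The following assumption is in force from now on.

**Assumption 1.1.** The linear space $\mathcal V$ meets $\operatorname{int}\mathcal K$. We write $\dim\mathcal V=d+1$, so that $m=q+d+1$.

Without it even the linear theorem fails: if $\mathcal A=\mathcal V$ and $G$ is linear with range $\mathcal V$, then $\Sigma=\mathcal A$.

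## 2 Auxiliary results

We write $\mu$ for outer Lebesgue measure and recall that it is continuous along increasing sequences of arbitrary sets. The letter $C$ denotes constants that may change from line to line. For two points $z,z'$ we put $\Delta z:=z'-z$.

### 2.1 Functions with prescribed critical values

For $D\subset\mathbb N=\{1,2,\dots\}$ let
$$E_D:=\Big\{\sum_{l\in D}e_l2^{-l}\ \Big|\ e_l\in\{0,1\}\Big\}.$$
Then $E_{\mathbb N}=[0,1]$, and $E_D+E_{D'}=E_{D\cup D'}$ for disjoint $D,D'$. If $D$ has density $\alpha$, then

$$\dim_HE_D\ge\alpha.\tag{2.1}$$

This follows from the mass distribution principle, since independent fair digits give an interval of length $2^{-N}$ probability at most $3\cdot2^{-|D\cap[1,N]|}$.

Call an infinite set $D=\{l_1<l_2<\cdots\}$ *$k$-sparse* if there is a constant $C$ with $l_i\ge ki+\sqrt i-C$ for all $i$. To *thin* a set means to delete those $l_i$ for which $i$ is a square. Thinning preserves density. The $i$-th non-square is at least $i+\sqrt i-1$, so thinning a set with $l_i\ge ki-C$ produces a $k$-sparse set.

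**Lemma 2.1.** *Let $D$ be $1$-sparse. There is a function $\varphi_D:\mathbb R\to\mathbb R$ that is $C^k$ for every integer $k\ge1$ for which $D$ is $k$-sparse, and such that*
$$E_D\subset\{\varphi_D(x)\mid x\in[0,1],\ \varphi_D'(x)=0\}.$$

**Proof.** Construct a Cantor set in $[0,1]$ as follows. At step $i\ge1$, remove from each of the $2^{i-1}$ remaining intervals the open middle interval of length $\gamma_i:=2^{1-i}/(i(i+1))$. This leaves $2^i$ intervals of length $2^{-i}/(i+1)$. Put
$$R_i:=\sum_{\nu>i}2^{-l_\nu},\qquad h_i:=R_{i-1}-2R_i=2^{-l_i}-R_i\in[0,2^{-l_i}].$$

Fix a $C^\infty$ function $\beta$ with support in $(0,1)$ and integral $1$. On each gap $(c,c+\gamma_i)$ of step $i$, place the bump $h_i\gamma_i^{-1}\beta((x-c)/\gamma_i)$. Let $\varphi_D'$ be the sum of all bumps, and let $\varphi_D(0)=0$. Then $\varphi_D'$ vanishes on the Cantor set.

The bumps have disjoint supports. If $D$ is $k$-sparse, the sum of the bumps of step $i$ has $C^{k-1}$-norm at most
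$$C2^{-l_i}\gamma_i^{-k}\le Ci^{2k}2^{-\sqrt i}.$$
These bounds are summable, so $\varphi_D$ is $C^k$.

Across an interval remaining after step $i$, the function $\varphi_D$ increases by
$$\sum_{\nu>i}2^{\nu-i-1}h_\nu=\lim_{N\to\infty}\big(R_i-2^{N-i}R_N\big)=R_i.$$
Hence its values at the left endpoints of two sibling intervals of step $i$ differ by $R_i+h_i=2^{-l_i}$. By continuity, its value at the Cantor point with address $(e_1,e_2,\dots)$ is $\sum_ie_i2^{-l_i}$. $\square$

For the empty set we put $\varphi_\emptyset:=0$ and $E_\emptyset:=\{0\}$.

### 2.2 Sets that resemble the boundary of a convex set

The proof in [6] rests on the fact that a convex set has a null boundary. We need versions of this fact in which the supporting hyperplane inequality holds only up to an error.

**Lemma 2.2.** *Let $L\ge1$ and $r\ge0$. Let $S$ be a set of points $(b,t,u)\in\mathbb R^d\times\mathbb R\times\mathbb R^d$ such that every ordered pair of its points satisfies*

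$$\Delta t+u\cdot\Delta b\ge-L\big(|\Delta u|^2+r^2\big).\tag{2.2}$$

*Put $v:=3Lu-b$.*

*(a) Any two points of $S$ with $|\Delta v|\le r$ satisfy*

$$|\Delta u|\le2r,\qquad|\Delta b|\le7Lr,\qquad|\Delta t+u\cdot\Delta b|\le19Lr^2.\tag{2.3}$$

*(b) If $0<r\le1$ and $S$ lies in the ball of radius $R$ about the origin, then the points $(b,t)$ are covered by $Cr^{-2d}$ cubes of side $r^2$, where $C=C(d,L,R)$.*

**Proof.** (a) Adding (2.2) for the two orders of the points gives $\Delta u\cdot\Delta b\le2L(|\Delta u|^2+r^2)$. Therefore
$$L|\Delta u|^2-2Lr^2\le\Delta u\cdot\Delta v\le Lr|\Delta u|,$$
which forces $|\Delta u|\le2r$. Then $|\Delta b|=|3L\Delta u-\Delta v|\le7Lr$. The two instances of (2.2) now give
$$-5Lr^2\le\Delta t+u\cdot\Delta b\le5Lr^2-\Delta u\cdot\Delta b\le19Lr^2.$$

(b) Split the range of $v$ into at most $Cr^{-d}$ sets of diameter at most $r$. By (a), the points $(b,t)$ belonging to one such set lie within $19Lr^2$ of an affine graph of slope at most $R$ over a ball of radius $7Lr$. They are therefore covered by $Cr^{-d}$ cubes of side $r^2$. $\square$

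**Lemma 2.3.** *Let $j\in\{0,1,2\}$ and $L\ge1$. Let $S$ be a bounded set of points $(\tau,b,t,u)$, with $\tau\in\mathbb R^j$, such that every ordered pair of its points satisfies*

$$\Delta t+u\cdot\Delta b\ge-L\big(|\Delta u|^2+|\Delta\tau|^2\big).\tag{2.4}$$

*Then the points $(b,t)$ form a null set in $\mathbb R^{d+1}$ of Hausdorff dimension at most $d+j/2$.*

**Proof.** Split the range of $\tau$ into at most $Cr^{-j}$ sets of diameter at most $r$, and apply Lemma 2.2(b) to each. This gives a cover by $Cr^{-2d-j}$ cubes of side $r^2$. The dimension bound follows, and with it the lemma for $j\le1$.

Let $j=2$. Put $z:=(\tau,v)\in\mathbb R^{d+2}$ with $v=3Lu-b$, and let $Z$ be the set of these points. Lemma 2.2(a), applied to two points at a time, gives (2.3) with $r=|\Delta z|$. Thus $b,t,u$ are functions of $z\in Z$. Moreover, the map $\Phi(z):=(b,t)$ sends subsets of $Z$ of diameter $r$ to sets of measure at most $Cr^{d+2}$. In particular, it sends null sets to null sets.

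Put $F(z):=t+\frac{3L}2|u|^2$. Then

$$\Delta F-u\cdot\Delta v=\Delta t+u\cdot\Delta b+\tfrac{3L}2|\Delta u|^2.\tag{2.5}$$

Hence $|\Delta F-(0,u)\cdot\Delta z|\le C|\Delta z|^2$ and $|\Delta u|\le2|\Delta z|$ on the bounded set $Z$. By Whitney's extension theorem in its $C^{1,1}$ form [18, Chapter VI, Theorem 4], these two inequalities imply that $F$ extends to a function on $\mathbb R^{d+2}$ with Lipschitz gradient and with $\nabla F=(0,u)$ on $Z$.

By Rademacher's theorem, $\nabla F$ is differentiable almost everywhere. The derivative of $\nabla_\tau F$ vanishes almost everywhere on its zero set. So after removing a null set from $Z$, we may assume that $D^2F(z)$ exists and has zero $\tau$-rows for all $z\in Z$. By symmetry its $\tau$-columns are zero too. Consequently, as $z'\to z$ in $Z$,

$$|\Delta u|\le C|\Delta v|+o(|\Delta z|),\qquad|\Delta F-u\cdot\Delta v|\le C|\Delta v|^2+o(|\Delta z|^2),\tag{2.6}$$

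with $C$ independent of $z$.

Fix $N\ge1$. Let $Z_\rho$ consist of those $z\in Z$ for which the two remainders in (2.6) are at most $|\Delta z|/N$ and $|\Delta z|^2/N^2$, respectively, whenever $|\Delta z|\le\rho$. For small $r$, cover $Z_\rho$ by $C(Nr)^{-2}r^{-d}$ boxes with sides $Nr$ in the $\tau$-directions and $r$ in the $v$-directions. By (2.5) and (2.6), two points of $Z_\rho$ in the same box satisfy
$$|\Delta b|\le Cr,\qquad|\Delta t+u\cdot\Delta b|\le Cr^2,$$
with $C$ independent of $N$ and $\rho$. Each box thus contributes at most $Cr^{d+2}$, and $\mu(\Phi(Z_\rho))\le CN^{-2}$. Let $\rho\to0$ and then $N\to\infty$. $\square$

### 2.3 Morse's decomposition with parameters

For $0\le a\le n$, a *chart of dimension $a$* is a $C^1$ map $\psi$ from an open subset of $\mathbb R^a\times\mathbb R^l$ to $\mathbb R^n$. For $a=n$ we require $\psi(w,p)=w$. The next lemma is a variant of results in [13, 14], and we include its short proof.

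**Lemma 2.4.** *Let $A\subset\mathbb R^n\times\mathbb R^l$ and $s\in\{0,1,2,\dots\}\cup\{\omega\}$. There is a countable family of charts with the following property. Every $(x,p)\in A$ has a representation $x=\psi(w,p)$, with $\psi$ in the family, such that each $C^s$ function $F$ defined near $(x,p)$ and vanishing on $A$ there satisfies*
$$F(\psi(w',p),p)=o(|w'-w|^s)\qquad(w'\to w).$$
*For $s=\omega$ this means that the left-hand side is zero for $w'$ near $w$.*

**Proof.** If $n=0$ or $s=0$, the identity chart works. Otherwise, let $A^*$ be the set of points of $A$ at which some $C^s$ function vanishing locally on $A$ has $\nabla_xF\ne0$.

Near a point of $A^*$, the implicit function theorem places $A$ in a $C^s$ hypersurface $x=\sigma(z,p)$ with $z\in\mathbb R^{n-1}$. Countably many such neighborhoods cover $A^*$. By induction on $n$, the lemma holds for each set $\{(z,p)\mid(\sigma(z,p),p)\in A\}$. Composing its charts with $\sigma$ takes care of all points of $A^*$.

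Let $s$ be finite. By induction on $s$, apply the lemma with $s-1$ to $A\setminus A^*$. If $F$ vanishes locally on $A$, then $\nabla_xF$ vanishes locally on $A\setminus A^*$. At points of $A\setminus A^*$ we therefore have $\nabla_xF(\psi(w',p),p)=o(|w'-w|^{s-1})$. Integrating along the segment from $w$ to $w'$ gives the claim.

Let $s=\omega$. Put $A_0:=A$ and $A_{i+1}:=A_i\setminus A_i^*$. The points of each $A_i^*$ are handled as above, since a function that vanishes on $A$ also vanishes on $A_i$. If $F$ vanishes locally on $A$, then its $x$-derivatives of order $i$ vanish locally on $A_i$. At a point $(x,p)\in\bigcap_iA_i$, the analytic function $F(\cdot,p)$ is therefore zero near $x$, and the identity chart works. $\square$

## 3 Failure of genericity

This section contains the examples. Both they and the matching upper bounds are governed by the numbers

$$j:=\min\{n,\max\{q-1,0\}\},\qquad\kappa:=\frac j2+\frac{n-j}k,$$

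where $1/\infty=1/\omega=0$. Informally, the fixed entries allow $j$ of the variables to enter the constraint through the boundary of the cone, which has only two derivatives in our examples. The other $n-j$ variables enter through $G$.

**Definition 3.1.** The triple $(n,q,k)$ is *unfavorable* in the following three cases, and *favorable* otherwise:

1. $j\ge3$;
2. $j=2<n$ and $k\ne\omega$;
3. $j\le1$ and $\kappa>1$.

Thus a triple is favorable exactly when $\kappa\le1$, except that $k=\infty$ with $j=2<n$ is unfavorable.

**Theorem 3.2.** *Let $n\ge1$, $q,d\ge0$ and $k\in\{2,3,\dots,\infty,\omega\}$. There are a proper cone $\mathcal K\subset\mathbb R^{q+d+1}$, a $C^k$ map $G$ on $\mathbb R^n$, and an affine space $\mathcal A$ of codimension $q$ satisfying Assumption 1.1, such that:*

*(a) if $(n,q,k)$ is unfavorable, then $\Sigma$ contains a nonempty open subset of $\mathcal A$;*

*(b) if $(n,q,k)$ is favorable, then $\dim_H\Sigma\ge d+\kappa$.*

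*All components of $G$ but one are linear. The remaining component is $C^\infty$ if $j=2$, and is a polynomial of degree at most two if $j\ge3$ or $k=\omega$.*

### 3.1 Construction of the cone

**Lemma 3.3.** *Let $D_1,\dots,D_n\subset\mathbb N$ be pairwise disjoint, each empty or $2$-sparse. Put $\varphi_i:=\varphi_{D_i}$ and $D:=\bigcup_iD_i$. There are a proper cone, a map $G$, and an affine space $\mathcal A$ of codimension $q$ satisfying Assumption 1.1, with coordinates $(b,t)\in\mathbb R^d\times\mathbb R$, such that*

$$\Sigma\supset\{(b,t)\mid t-|b|\in E_D\}.\tag{3.1}$$

*The last component of $G$ is $\sum_{i>j}\varphi_i(x_i)$ plus a quadratic form, and the other components are linear.*

**Proof.** Suppose $t-|b|\in E_D$. By Lemma 2.1 there is $x\in[0,1]^n$ with

$$\varphi_i'(x_i)=0\quad(i=1,\dots,n),\qquad\sum_{i=1}^n\varphi_i(x_i)=t-|b|.\tag{3.2}$$

Choose $e\in\mathbb R^d$ with $|e|\le1$ and $e\cdot b=|b|$. We define data, independent of $(b,t)$, for which this $x$ is feasible and (1.1) holds.

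*Case 1: $q\le1$.* Here $j=0$. Take
$$\mathcal K:=\{(s,b,t)\in\mathbb R^q\times\mathbb R^d\times\mathbb R\mid t\ge|s|+|b|\},$$
together with $B:=(0,b,t)$ and $G(x):=(0,0,\sum_i\varphi_i(x_i))$. Then $X=(0,b,|b|)\in\mathcal K$, and $Y=(0,-e,1)$ satisfies (1.1).

*Case 2: $q\ge2$.* Let $Q:=[0,1]^{q-1}$. Choose $M$ so large that the $C^2$ function
$$f(\zeta):=M|\zeta|^2+\sum_{i\le j}\varphi_i(\zeta_i)$$
has a positive definite Hessian on $Q$. For $(s,z)\in\mathbb R\times\mathbb R^{q-1}$ put
$$\ell_\zeta(s,z):=sf(\zeta)+\nabla f(\zeta)\cdot(z-s\zeta),$$
and define
$$\mathcal K:=\{(s,z,b,t)\mid t\ge\ell_\zeta(s,z)+|b|\text{ for all }\zeta\in Q\}.$$
This is a closed convex cone, and $(0,0,0,1)$ is an interior point.

To see that $\mathcal K$ is pointed, suppose that $\pm(s,z,b,t)\in\mathcal K$. Then $b=0$ and $\ell_\zeta(s,z)=t$ for all $\zeta\in Q$. Differentiating in $\zeta$ gives $D^2f(\zeta)(z-s\zeta)=0$ on $Q$. Hence $s=0$, $z=0$ and $t=0$.

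Write $\hat x:=(x_1,\dots,x_j,0,\dots,0)\in\mathbb R^{q-1}$, and put
$$B:=(1,0,b,t),\qquad G(x):=\Big(0,\ -\hat x,\ 0,\ \sum_{i>j}\varphi_i(x_i)-M|\hat x|^2\Big).$$
These $B$ form an affine space of codimension $q$ that satisfies Assumption 1.1. For $x$ as in (3.2),
$$X=B-G(x)=\big(1,\ \hat x,\ b,\ f(\hat x)+|b|\big).$$
Convexity of $f$ on $Q$ gives $\ell_\zeta(1,\hat x)\le f(\hat x)$, with equality at $\zeta=\hat x$. So $x$ is feasible. Define $Y$ by
$$\langle Y,(s',z',b',t')\rangle:=t'-\ell_{\hat x}(s',z')-e\cdot b'.$$
Then $0\ne Y\in\mathcal K^*$ and $\langle Y,X\rangle=0$. The $i$-th entry of $DG(x)^TY$ is $\partial_if(\hat x)-2Mx_i=\varphi_i'(x_i)$ for $i\le j$, and it is $\varphi_i'(x_i)$ for $i>j$. All entries vanish by (3.2), so (1.1) holds. $\square$

### 3.2 Choice of the digits

**Proof of Theorem 3.2.** If $D=\mathbb N$, the set on the right of (3.1) has nonempty interior. In general it is a bi-Lipschitz image of $\mathbb R^d\times E_D$. By (2.1), its dimension is at least $d+\kappa$ when $D$ has density $\kappa$. So it suffices to choose sets $D_i$ whose union is $\mathbb N$ in (a) and has density $\kappa$ in (b), in such a way that $\varphi_{j+1},\dots,\varphi_n$ are $C^k$.

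Sets that are not mentioned below are empty. If $j\ge1$, let $D_1$ be the thinned set of odd numbers. If $j\ge2$, let $D_2$ be the thinned set of even numbers. Both are $2$-sparse and have density $1/2$.

(a) In cases 1 and 2 of Definition 3.1 we have $j\ge2$ and $n\ge3$. Let $D_3$ consist of the deleted numbers,
$$D_3:=\{2i^2-1,\ 2i^2\mid i\in\mathbb N\}.$$
Then $D=\mathbb N$. The $i$-th element of $D_3$ is at least $i^2/2$, so $\varphi_3$ is $C^\infty$. If $j=2$, it follows that $G$ is $C^\infty$. If $j\ge3$, all three functions go into the cone and $G$ is quadratic.

In case 3, $k$ is finite and $n>j$. The numbers not yet used have density $1-j/2$. Deal them out cyclically to $D_{j+1},\dots,D_n$, so that $D=\mathbb N$. Each of these sets has density $(1-j/2)/(n-j)$. This is less than $1/k$ because $\kappa>1$, so the sets are $k$-sparse.

(b) Here $j\le2$. If $j=n$ or $k\in\{\infty,\omega\}$, the sets already chosen have total density $j/2=\kappa$, and $G$ has degree at most two.

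Otherwise $k$ is finite and $j\le1$. The sets already chosen leave $2k-jk$ residue classes modulo $2k$ untouched, and $\kappa\le1$ says that $2k-jk\ge2(n-j)$. For each $i>j$, let $D_i$ be the thinned union of two of these classes, using no class twice. Each such $D_i$ is $k$-sparse and has density $1/k$. Hence $D$ has density $\kappa$. $\square$

Taking $n=3$ and $d=0$ gives a cone in $\mathbb R^4$ with a $C^\infty$ map, and a cone in $\mathbb R^5$ with a quadratic map. In all examples, the entry of $B$ belonging to the nonlinear component of $G$ is among the perturbed ones. Over a general cone it is therefore not enough to perturb only the nonlinear rows.

## 4 Genericity in the remaining cases

We now show that neither part of Theorem 3.2 can be improved.

**Theorem 4.1.** *Let $(n,q,k)$ be favorable. For every proper cone, every $C^k$ map $G$ on $\mathbb R^n$, and every affine space $\mathcal A$ of codimension $q$ satisfying Assumption 1.1, the set $\Sigma$ has measure zero in $\mathcal A$ and*
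$$\dim_H\Sigma\le d+\kappa.$$

**Proof.** We allow $n=0$. Absorb $B_0$ into $G$, and change coordinates linearly so that
$$\mathcal A=\mathcal V=\{(0,b,t)\}\subset\mathbb R^q\times\mathbb R^d\times\mathbb R,\qquad(0,0,1)\in\operatorname{int}\mathcal K.$$
The last entry of any $Y$ in (1.1) is then positive. We normalize $Y=(p,1)$, where $p=(y,u)\in\mathbb R^q\times\mathbb R^d$.

Call $(x,Y,B)$ *critical* if $B\in\mathcal A$, the point $x$ is feasible, and the normalized $Y$ satisfies (1.1). For two critical triples we have $\langle Y,X'-X\rangle=\langle Y,X'\rangle\ge0$, that is,

$$\Delta t+u\cdot\Delta b\ge\langle Y,G(x')-G(x)\rangle.\tag{4.1}$$

Both conclusions are preserved under countable unions. We may therefore split the critical triples into countably many classes and consider the right-hand sides of one class $S$ at a time. In particular, we take $S$ bounded. We distinguish three cases.

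**Case 1: $j=n$.** Then $n\le2$ and $\kappa=n/2$. Since $DG(x)^TY=0$, the right-hand side of (4.1) is at least $-C|\Delta x|^2$. Lemma 2.3 with $\tau=x$ gives both conclusions.

From now on $j<n$, so $j=\max\{q-1,0\}$. Since the triple is favorable, either $j\le1$, or $j=2$ and $k=\omega$. The statement for $k=\infty$ follows from those for large finite $k$, so we assume $k\ne\infty$.

**Case 2: $q=0$, or $X\notin\mathcal V$ for all triples in $S$.** We first find a vector $\tau\in\mathbb R^j$, made up of entries of $y$, such that

$$|\Delta p|\le C\big(|\Delta\tau|+|\Delta u|\big)\quad\text{on }S.\tag{4.2}$$

For $q=0$ this is trivial. Let $q\ge1$. After splitting $S$ and permuting or reflecting the first $q$ coordinates, we may assume that $X_1\ge1/M$ and $|X|\le M$ on $S$ for some $M$. Put $\tau:=(y_2,\dots,y_q)$. The inequalities $\langle Y'-Y,X\rangle\ge0\ge\langle Y'-Y,X'\rangle$ give
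$$X_1\,\Delta y_1\ge-M\big(|\Delta\tau|+|\Delta u|\big),\qquad X_1'\,\Delta y_1\le M\big(|\Delta\tau|+|\Delta u|\big).$$
This proves (4.2). It is the reason why the first fixed entry does not raise the threshold.

Next we estimate the right-hand side of (4.1). Put $H(x,p):=\langle(p,1),G(x)\rangle$. Apply Lemma 2.4 to $A:=\{\nabla_xH=0\}$, with $s=k-1$ if $k$ is finite and $s=\omega$ otherwise. After splitting $S$ again, all its triples are represented as $x=\psi(w,p)$ in a single chart, of dimension $a$ say. We may also assume that $(w,p)$ lies in a product $W\times P$ of compact cubes inside the domain of $\psi$. The map $\psi$ is Lipschitz on $W\times P$.

For $\eta,\rho\in(0,1]$, let $S(\eta,\rho)$ consist of the triples in $S$ for which

$$|\nabla_xH(\psi(\tilde w,p),p)|\le\eta|\tilde w-w|^{k-1}\quad\text{for all }\tilde w\in W\text{ with }|\tilde w-w|\le\rho.\tag{4.3}$$

For $k=\omega$, all terms containing $\eta$ are to be read as zero. By Lemma 2.4, for fixed $\eta$ the sets $S(\eta,\rho)$ increase to $S$ as $\rho\to0$. The constants below do not depend on $\eta$ or $\rho$.

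Take two triples in $S(\eta,\rho)$ with $|\Delta w|\le\rho$, and put $x'':=\psi(w',p)$. Integrating (4.3) from $w$ to $w'$ gives
$$|H(x'',p)-H(x,p)|\le C\eta|\Delta w|^k.$$
Moreover $|x'-x''|\le C|\Delta p|$. Taylor's formula at $x''$ and (4.3) give
$$|H(x',p)-H(x'',p)|\le C\eta|\Delta w|^{k-1}|\Delta p|+C|\Delta p|^2\le C\big(\eta|\Delta w|^k+|\Delta p|^2\big),$$
where the last step uses $2k-2\ge k$. Together with (4.1) and (4.2), we obtain

$$\Delta t+u\cdot\Delta b\ge-C\big(|\Delta u|^2+|\Delta\tau|^2+\eta|\Delta w|^k\big).\tag{4.4}$$

If $a=n$, then $x''=x'$, and the term $|\Delta\tau|^2$ can be omitted.

Suppose $k=\omega$. Split $W$ into finitely many sets of diameter at most $\rho$. On each of them, (4.4) is the hypothesis (2.4) of Lemma 2.3. That lemma gives both conclusions for $S(\eta,\rho)$, and hence for $S$.

Suppose $k$ is finite, so that $j\le1$. Let $0<\varepsilon\le\eta\rho^k$. Split $W$ into at most $C(\eta/\varepsilon)^{a/k}$ sets of diameter at most $(\varepsilon/\eta)^{1/k}$. If $a<n$, also split the range of $\tau$ into at most $C\varepsilon^{-j/2}$ sets of diameter at most $\sqrt\varepsilon$. This divides $S(\eta,\rho)$ into at most $C\eta^{a/k}\varepsilon^{-\lambda}$ cells, where
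$$\lambda:=\begin{cases}n/k&\text{if }a=n,\\ a/k+j/2&\text{if }a<n.\end{cases}$$
Since $j\le1$ and $k\ge2$, we have $\lambda\le\kappa\le1$ in both cases.

On each cell, (4.4) gives (2.2) with $r=\sqrt\varepsilon$. By Lemma 2.2(b), the right-hand sides occurring in $S(\eta,\rho)$ are covered by
$$C\eta^{a/k}\varepsilon^{-d-\lambda}$$
cubes of side $\varepsilon$. Taking $\eta=1$ and the union over $\rho=1,\frac12,\frac13,\dots$ proves the dimension bound for $S$. It also proves measure zero if $\lambda<1$.

If $\lambda=1$, then $a\ge1$, and the cubes have total volume at most $C\eta^{1/k}$. Letting $\rho\to0$ shows that the right-hand sides occurring in $S$ have outer measure at most $C\eta^{1/k}$. Now let $\eta\to0$.

Cases 1 and 2 prove the theorem for $q=0$. We reduce the last case to this.

**Case 3: $q\ge1$ and $X\in\mathcal V$ for all triples in $S$.** Then $\Gamma(x)=0$, where $\Gamma:=(G_1,\dots,G_q)$. After splitting $S$, there is a fixed set $I\subset\{1,\dots,q\}$ such that the gradients $\nabla G_i(x)$, $i\in I$, form a basis of the row space of $D\Gamma(x)$ for every triple in $S$.

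The points at which the $G_i$, $i\in I$, vanish and have independent gradients form a $C^k$ manifold of dimension $n':=n-|I|$. Splitting once more, we may write $x=\sigma(\xi)$ for a single local $C^k$ parametrization $\sigma$ of this manifold, defined on $\mathbb R^{n'}$. By the choice of $I$, we have $D(\Gamma\circ\sigma)(\xi)=0$ for every triple in $S$.

Let $\pi$ be the coordinate projection onto $\mathcal V$. Put $\tilde G:=\pi\circ G\circ\sigma$ and $\tilde{\mathcal K}:=\mathcal K\cap\mathcal V$, which is a proper cone in $\mathcal V$. Then $X=B-\tilde G(\xi)\in\tilde{\mathcal K}$. The vector $\pi Y$ is a nonzero element of $\tilde{\mathcal K}^*$ orthogonal to $X$, and
$$D\tilde G(\xi)^T\pi Y=D(G\circ\sigma)(\xi)^TY-D(\Gamma\circ\sigma)(\xi)^Ty=0.$$
So $B$ is exceptional for a problem in $\mathcal V$ with $n'$ variables and no fixed entries. Since $n'/k\le\kappa\le1$, the theorem for $q=0$ applies and finishes the proof. $\square$

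Combining Theorems 3.2 and 4.1 gives the classification announced in the introduction.

**Corollary 4.2.** *Let $n\ge3$, let $d\ge0$ be arbitrary, and let $k\in\{2,3,\dots,\infty,\omega\}$. Robinson's condition is generic for all proper cones in $\mathbb R^{q+d+1}$, all $C^k$ maps and all affine spaces of codimension $q$ satisfying Assumption 1.1 if and only if one of the following holds:*

- *$q\le1$ and $k\ge n$;*
- *$q=2$ and $k\ge2n-2$;*
- *$q=3$ and $k=\omega$.*

*Here $\infty$ and $\omega$ count as larger than every integer. In these three cases, the maximum of $\dim_H\Sigma$ is respectively*
$$d+\frac nk,\qquad d+\frac12+\frac{n-1}k,\qquad d+1.$$
*For $q\ge4$, the condition is generic for all affine maps, but not for all quadratic maps.*

**Proof.** Only the statement on affine maps remains. For these the right-hand side of (4.1) is zero, so Lemma 2.3 with $j=0$ applies to every bounded class of critical triples. $\square$

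## 5 Conclusion

For linear conic constraints, the exceptional right-hand sides have codimension at least one in any affine family that has an interior direction. With $n\ge3$ variables and an arbitrary proper cone, this is lost in stages as entries are fixed, already for quadratic constraints. The worst-case codimension of $\Sigma$ in $\mathcal A$ is $1$ for $q\le1$ and $1/2$ for $q=2$. For $q=3$ the set is still null but can have full dimension. For $q\ge4$ it can contain an open set.

By [6, Theorem 4.5], a point at which Robinson's condition fails is degenerate for the linearized problem. The examples of Theorem 3.2(a) therefore also rule out generic nondegeneracy of all feasible points. They concern feasible points, and we make no claim about the optimal solution for a generic objective. Our cones for $q\ge2$ are not semialgebraic, and we have not determined the exact thresholds for particular cones such as the semidefinite or the copositive cone.

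## References

[1] L. Barbet, M. Dambrine, A. Daniilidis, The Morse–Sard theorem for Clarke critical values. *Adv. Math.* 242 (2013), 217–227.

[2] L. Barbet, M. Dambrine, A. Daniilidis, L. Rifford, Sard theorems for Lipschitz functions and applications in optimization. *Israel J. Math.* 212 (2016), 757–790.

[3] S. M. Bates, Toward a precise smoothness hypothesis in Sard's theorem. *Proc. Amer. Math. Soc.* 117 (1993), 279–283.

[4] J. Bolte, A. Hochart, E. Pauwels, Qualification conditions in semialgebraic programming. *SIAM J. Optim.* 28 (2018); arXiv:1705.08219.

[5] D. Drusvyatskiy, A. D. Ioffe, A. S. Lewis, Generic minimizing behavior in semialgebraic optimization. *SIAM J. Optim.* 26 (2016); arXiv:1504.07694.

[6] M. Dür, B. Jargalsaikhan, G. Still, The Slater condition is generic in linear conic programming. Preprint, Optimization Online, 2012.

[7] M. Dür, B. Jargalsaikhan, G. Still, Genericity results in linear conic programming—a tour d'horizon. *Math. Oper. Res.* 42 (2017), 77–94.

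[8] S. Ferry, When ε-boundaries are manifolds. *Fund. Math.* 90 (1976), 199–210.

[9] J. H. G. Fu, Tubular neighborhoods in Euclidean spaces. *Duke Math. J.* 52 (1985), 1025–1046.

[10] E. L. Grinberg, On the smoothness hypothesis in Sard's theorem. *Amer. Math. Monthly* 92 (1985), 733–734.

[11] D. Hug, J. Rataj, Mixed curvature measures of translative integral geometry. *Geom. Dedicata* 195 (2018); arXiv:1606.04224.

[12] G. J. Minty, Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* 29 (1962), 341–346.

[13] C. G. T. de A. Moreira, Hausdorff measures and the Morse–Sard theorem. *Publ. Mat.* 45 (2001), 149–162.

[14] A. P. Morse, The behavior of a function on its critical set. *Ann. of Math.* 40 (1939), 62–70.

[15] D. Pavlica, L. Zajíček, Morse–Sard theorem for d.c. functions and mappings on $\mathbb R^2$. *Indiana Univ. Math. J.* 55 (2006), 1195–1207.

[16] S. M. Robinson, Stability theory for systems of inequalities, Part II: Differentiable nonlinear systems. *SIAM J. Numer. Anal.* 13 (1976), 497–513.

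[17] J. E. Spingarn, R. T. Rockafellar, The generic nature of optimality conditions in nonlinear programming. *Math. Oper. Res.* 4 (1979), 425–430.

[18] E. M. Stein, *Singular Integrals and Differentiability Properties of Functions.* Princeton University Press, 1970.

[19] H. Whitney, A function not constant on a connected set of critical points. *Duke Math. J.* 1 (1935), 514–517.
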